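\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}^d_{kc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{Set Differences in Lowest Terms:\\ Minimal Pairs of Polytopes and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equation $A=B\oplus X$ usually has no solution among compact convex sets, but $A\oplus Y=B\oplus X$ always has one. A solution $(X,Y)$ that is minimal under inclusion, called a minimal pair, expresses the difference of $A$ and $B$ in lowest terms. We prove that in every sufficiently large fixed dimension no algorithm decides whether a pair of lattice polytopes is minimal. In these dimensions there is also a pair of lattice polytopes that can be reduced, but never to a smaller pair of polytopes. In dimension at most three, minimality of rational polytopes is decidable, and every minimal pair equivalent to a pair of polytopes consists of polytopes. The last statement fails in every dimension from four on. By contrast, the extended set difference of two polytopes, which solves $A=B\oplus X$ approximately, contains a polytope that can be found by convex programming in every dimension.
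\end{abstract}

\section{Introduction}

The Minkowski sum $A\oplus B=\{a+b:a\in A,\ b\in B\}$ of compact convex sets obeys the cancellation law, yet for most pairs there is no $X$ with $A=B\oplus X$. The difference of \citet{Huk} is this $X$ when it exists, and \citet{Ste} also accepts a solution of $B=A\oplus(-X)$. Neither covers a square and a disc. \citet{BM} obtain a difference for every pair by relaxing the equation. Their extended set difference $A\ominus_e B$ consists of the sets $X$ that minimize the Hausdorff distance between $A$ and $B\oplus X$. They then study how one solution can be selected and computed.

One can instead keep the equation exact and allow a remainder $Y$:
\begin{equation}\label{eq:exact}
A\oplus Y=B\oplus X .
\end{equation}
This is how \citet{Rad} inverts Minkowski summation, in the way that fractions invert multiplication. The pair $(X,Y)=(A,B)$ is always a solution, so the whole problem lies in selecting a small one. Solutions that are minimal under inclusion are called \emph{minimal pairs}. They play the role of fractions in lowest terms, and they are the smallest representatives of a quasidifferential in nonsmooth optimization \citep{PU02,PU12}.

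Minimal pairs always exist \citep{PSU}. In the plane they are unique up to translation \citep{Sch92,Grz}, and polygons reduce to polygons by an explicit procedure \citep{Han}. Uniqueness fails in $\R^3$ \citep{Grz}. In higher dimensions there are sufficient conditions for minimality and methods for reducing special pairs \citep{PU93,PU02}. \citet{Bau} characterizes the pairs of polytopes with the stronger property of being a summand of every equivalent pair. \citet{TW} and \citet{BGH} look for polyhedral representations with few pieces, which is a different notion of minimality. To our knowledge, two basic questions have remained open for $d\ge3$. Can a minimal pair of polytopes be recognized? Does reduction to lowest terms stay within the class of polytopes?

This paper shows that the answers change with the dimension.
\begin{enumerate}
\item For $d\le3$, every minimal pair equivalent to a pair of polytopes consists of polytopes (Theorem \ref{thm:three}). Minimality of rational polytopes is decidable in these dimensions (Corollary \ref{cor:decide}).
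\item For every $d\ge4$, some pair of lattice polytopes reduces to a minimal pair in which neither set is a polytope (Theorem \ref{thm:four}).
\item For every fixed $d\ge243$, minimality of a pair of lattice polytopes is undecidable (Theorem \ref{thm:undec}). In these dimensions some pair of lattice polytopes is not minimal, although it has no proper reduction by polytopes (Corollary \ref{cor:nopoly}).
\end{enumerate}
The third result rules out any effective necessary and sufficient criterion for minimality that is valid in all dimensions. It also separates the two ways of inverting summation, since the extended set difference of polytopes is computable in every dimension (Proposition \ref{prop:ext}).

The proofs rest on one observation. A pair of polytopes can be reduced exactly when there is a nonzero, nonnegative, homogeneous Lipschitz function that is locally concave away from the walls shared by the two normal fans. These walls can be prescribed freely. With suitable walls, concavity forces inequalities $a(Mx)\ge a(x)$ for given matrices $M$, and such inequalities can encode an irrational rotation or a probabilistic automaton.

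Three ideas are borrowed. Concave functions satisfying these inequalities are the antinorms studied by \citet{GP}. The rank-one matrix that restarts the automaton comes from \citet{BT}. Lowering a convex function to finitely many tangent planes, as we do in dimension three, resembles the simplification of planar cable webs by \citet{BMMS}.

\subsection{Notations}
We write $\K$ for the nonempty compact convex subsets of $\R^d$, $\mathbb B$ for the unit ball and $d_H$ for the Hausdorff distance. The support function $h_A(u)=\max_{a\in A}\ip au$ is defined on all of $\R^d$. Standard facts about it can be found in \citet{Schn}. \emph{Homogeneous} means positively homogeneous of degree one. A lattice polytope has its vertices in $\mathbb Z^d$, and algorithms receive polytopes as lists of vertices. We put $t_+=\max\{t,0\}$, write $\one$ for a vector of ones, and write $\|\cdot\|_1$ and $\dist_1$ for the $\ell_1$ norm and distance. Inequalities between vectors hold coordinatewise.

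\subsection{The structure of the paper}
Section \ref{sec:def} defines minimal pairs and recalls why they exist. Section \ref{sec:prop} gives the criterion for minimality and two tools for applying it. Section \ref{sec:poly} treats dimensions three and four. Section \ref{sec:comp} concerns computation and contains the undecidability theorem. Section \ref{sec:concl} lists what remains open.

\section{Minimal Pairs}\label{sec:def}

\begin{definition}[Minimal Pair]
Let $A,B,X,Y\in\K$. The pairs $(X,Y)$ and $(A,B)$ are \emph{equivalent} if \eqref{eq:exact} holds, that is, if $h_X-h_Y=h_A-h_B$. If in addition $X\subset A$ and $Y\subset B$, then $(X,Y)$ is a \emph{reduction} of $(A,B)$. It is \emph{proper} if $(X,Y)\ne(A,B)$. A pair is \emph{minimal} if it has no proper reduction.
\end{definition}

Equivalent pairs have the same extended set difference, because $d_H(A,B\oplus Z)$ is the maximum of $|h_A-h_B-h_Z|$ on the unit sphere. The following fact is due to \citet{PSU}.

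\begin{proposition}[Existence]\label{prop:exist}
Every pair in $\K$ has a minimal reduction.
\end{proposition}
\begin{proof}
The reductions form a compact set by the Blaschke selection theorem. One that minimizes the integral of $h_Y$ over the unit sphere is minimal.
\end{proof}

\begin{remark}\label{rem:embed}
If a pair lies in a subspace, then so do its reductions. Examples in $\R^d$ are therefore examples in every higher dimension. Also, if $(X,Y)$ is equivalent to a pair of polytopes, then $h_X-h_Y$ is piecewise linear. In that case $X$ is a polytope if and only if $Y$ is.
\end{remark}

\section{Properties of Minimal Pairs}\label{sec:prop}

\subsection{A Criterion}
A \emph{wall set} is a finite union of closed polyhedral cones of dimension at most $d-1$ in $\R^d$. It is \emph{rational} if the cones are. For a wall set $F$, let $\Psi(F)$ be the set of nonnegative, homogeneous, Lipschitz functions on $\R^d$ that are concave on every segment disjoint from $F$. Equivalently, they are locally concave off $F$. We use three elementary facts.
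\begin{itemize}
\item[(F1)] Adding or removing cones of dimension at most $d-2$ does not change $\Psi(F)$. Indeed, a segment can be moved off such cones by an arbitrarily small perturbation.
\item[(F2)] If $\psi\in\Psi(F)$ vanishes at one point of a connected open set disjoint from $F$, then it vanishes on that set. Indeed, a nonnegative concave function with an interior zero is zero.
\item[(F3)] If $\psi\in\Psi(F)$ is concave on a convex cone containing $x$ and $y$, then $\psi(x+y)\ge\psi(x)+\psi(y)\ge\psi(x)$.
\end{itemize}
For a polytope $A$, let $S_A$ be the union of the normal cones of its edges. This is the wall set on which $h_A$ is not differentiable. Off $S_A$, the function $h_A$ is locally linear.

\begin{proposition}[Criterion]\label{prop:crit}
Let $A,B$ be polytopes and let $F=S_A\cap S_B$.
\begin{enumerate}
\item If $(X,Y)$ is a reduction of $(A,B)$, then $\psi=h_A-h_X=h_B-h_Y$ belongs to $\Psi(F)$.
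\item If $\psi\in\Psi(F)$ and $\varepsilon>0$ is small, then $h_A-\varepsilon\psi$ and $h_B-\varepsilon\psi$ are the support functions of a reduction of $(A,B)$.
\end{enumerate}
In particular, $(A,B)$ is minimal if and only if $\Psi(F)=\{0\}$.
\end{proposition}
\begin{proof}
1. The function $\psi$ is nonnegative, homogeneous and Lipschitz. Near a point outside $F$, one of $h_A,h_B$ is linear, so $\psi$ is concave there.

2. Let $L$ be a Lipschitz constant of $\psi$. Take $\varepsilon$ so that $2\varepsilon L$ is at most the length of every edge of $A$ and $B$. Consider the hyperplanes through the origin orthogonal to these edges, and let $E$ be the union of the intersections of two distinct ones. By continuity, it suffices to prove convexity of $h_A-\varepsilon\psi$ and $h_B-\varepsilon\psi$ on lines that avoid $E$ and lie in none of the hyperplanes. Such a line meets $F$ in finitely many points, and both functions are convex between them.

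Let $u$ be one of these points. Since $u\notin E$, the faces of $A$ and $B$ in direction $u$ are parallel edges, say with unit direction $\nu$. Near $u$ the set $F$ coincides with $\nu^\perp$, and by continuity $\psi$ is concave on $\nu^\perp$ there. For small $v=v_0+t\nu$ with $v_0\in\nu^\perp$,
\[
\psi(u+v)+\psi(u-v)\le\psi(u+v_0)+\psi(u-v_0)+2L|t|\le2\psi(u)+2L|t| .
\]
On the other hand, $h_A(u+v)+h_A(u-v)-2h_A(u)$ equals $|t|$ times the length of the edge. So the slope of $h_A-\varepsilon\psi$ does not decrease at $u$. The same holds for $B$.
\end{proof}

\begin{example}[Polygons]
Suppose that $d=2$. If $F$ contains two rays, they bound a convex sector. The distance to the complement of this sector belongs to $\Psi(F)$. If $F$ contains at most one ray, every $\psi\in\Psi(F)$ is concave on a line that meets $F$ at most at the origin. It vanishes on this line, and hence everywhere by (F2). We recover the known planar criterion: two polygons form a minimal pair exactly when they share at most one outer edge normal \citep[see][]{Bau}.
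\end{example}

\subsection{Prescribing the Walls}

\begin{proposition}[Realization]\label{prop:real}
From a rational wall set $F\subset\R^d$ one can compute lattice polytopes $A,B\subset\R^d$ with $\Psi(S_A\cap S_B)=\Psi(F)$.
\end{proposition}
\begin{proof}
By (F1), we may assume that all cones $\tau$ of $F$ have dimension $d-1$. Write each as
\[
\tau=\{u\in n^\perp:\ip{a_j}{u}\le0\text{ for all }j\},
\]
where $n=n_\tau$ is a rational normal and the $a_j\in n^\perp$ are distinct, nonzero and rational. Put $b_j=a_j+\mu_jn$. Choose rational numbers $\mu_j$ so that none of the vectors $b_j\pm n$ and $b_i-b_j$, $i\ne j$, is parallel to any of the normals $n_{\tau'}$. This excludes only finitely many hyperplanes of parameters, since each of these vectors has a fixed nonzero component in $n^\perp$.

Let $A_\tau=\conv\{n,-n,b_1,b_2,\dots\}$. The points $n$ and $-n$ both maximize $\ip{\cdot}{u}$ over $A_\tau$ exactly when $u\in\tau$. Hence $S_{A_\tau}$ contains $\tau$, and the rest of it lies in hyperplanes different from every $n_{\tau'}^\perp$. Put
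\[
A=\bigoplus_\tau A_\tau,\qquad B=\bigoplus_\tau[-n_\tau,n_\tau].
\]
Then $S_A=\bigcup_\tau S_{A_\tau}$ and $S_B=\bigcup_\tau n_\tau^\perp$. Thus $S_A\cap S_B$ is the union of $F$ and cones of dimension at most $d-2$. Apply (F1) and clear denominators.
\end{proof}

\subsection{Extension}
To produce elements of $\Psi(F)$ we use a variant of the formula of \citet{McS}. Its advantage is that the walls do not depend on the functions being extended.

\begin{lemma}[Extension]\label{lem:ext}
Let $Q_e\subset\R^d$ be finitely many closed polyhedral cones, and put $\rho_e=\dist_1(\cdot,Q_e)$. Let $\psi_e:\R^d\to\R$ be concave and homogeneous. Assume that $\psi_e\ge0$ on $Q_e$ and that $\psi_e=\psi_{e'}$ on $Q_e\cap Q_{e'}$. Then, for all large $K$, the Lipschitz function
\[
\psi^K=\min_e\,(\psi_e+K\rho_e)
\]
is nonnegative and equals $\psi_e$ on $Q_e$. It is concave on every convex set on which all the $\rho_e$ are linear.
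\end{lemma}
\begin{proof}
Let $L$ be a common Lipschitz constant of the $\psi_e$ for $\|\cdot\|_1$. Then $\psi_e\ge-L\rho_e$. By the error bound of \citet{Hof} for linear inequalities, there is a constant $c$ such that $\dist_1(u,Q_e\cap Q_{e'})\le c\rho_{e'}(u)$ for $u\in Q_e$. Hence $\psi_e\le\psi_{e'}+2Lc\rho_{e'}$ on $Q_e$. The first two claims follow for $K\ge\max\{L,2Lc\}$. The last holds because a minimum of concave functions is concave.
\end{proof}

The functions $\rho_e$ are piecewise linear. If the $Q_e$ are rational, one can compute finitely many rational hyperplanes through the origin such that every $\rho_e$ is linear on each cell of their arrangement.

\section{Polytopal Reductions}\label{sec:poly}

\subsection{Dimension Three}

\begin{theorem}[Polytopal Reduction]\label{thm:three}
Let $d\le3$ and let $A,B\subset\R^d$ be polytopes. There is an integer $N$, computable from $A$ and $B$ when they are rational, such that every pair equivalent to $(A,B)$ has a reduction by polytopes with at most $N$ vertices each. In particular, every minimal pair equivalent to $(A,B)$ consists of polytopes.
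\end{theorem}
\begin{proof}
We may take $d=3$. Let $(X,Y)$ be equivalent to $(A,B)$, and put $f=h_A-h_B$ and $\phi=h_Y$. Call a function $g$ \emph{admissible} on an open set if $g$ and $g+f$ are locally convex there. Thus $\phi$ is admissible on $\R^3$. We construct a homogeneous, piecewise linear, admissible $g\le\phi$. Then $g+f$ and $g$ are the support functions of the required reduction.

Cut $\R^3$ by finitely many planes through the origin, including the coordinate planes, so that $f$ is linear on each cone of the resulting fan $\Sigma$. Let $R=-R$ be the set of unit vectors on the rays of $\Sigma$. In this proof a \emph{wall} is a two-dimensional cone of $\Sigma$. If $f$ is concave across a wall $\tau$, let $n_\tau$ be the jump of its gradient, with either sign. Otherwise let $n_\tau=0$. Near a relative interior point of $\tau$, a function $g$ is admissible if and only if $g-\ip{n_\tau}{\cdot}_+$ is convex. Away from the walls, admissible means locally convex.

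\smallskip\noindent\textbf{Step 1. Tangent functions.}
Fix $r\in R$. The directional derivatives $\phi_r=\phi'(r;\cdot)$ and $\phi_r+f_r$, where $f_r=f'(r;\cdot)$, are the support functions of the faces of $Y$ and $X$ in direction $r$. The half-planes $\R r+\R_+r'$, with $r'\in R\setminus\{\pm r\}$, divide space into open \emph{wedges} of angle less than $\pi$. The function $f_r$ is linear on each wedge.

On each closed wedge, define $k_r$ as the maximum of the two linear functions that are tangent to $\phi_r$ along the two bounding half-planes, from inside the wedge. Then $k_r\le\phi_r$, and on the half-planes the two functions have the same values and one-sided derivatives. Hence $k_r$ and $k_r+f_r$ are convex. Moreover, $k_r(u+sr)=k_r(u)+s\phi(r)$ for all real $s$.

\smallskip\noindent\textbf{Step 2. Minorants on wedges.}
Let $W$ be a wedge of $r$ and let $\tau$ be a wall that meets $W$. The plane of $\tau$ does not contain $r$, since otherwise it would be the union of two of the half-planes. As $W$ contains no ray of $\Sigma$, this plane meets $\overline W$ only inside $\tau$. Choose the sign of $n_\tau$ so that $\ip{n_\tau}{r}\le0$, and put
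\[
J_W=\sum_{\tau\cap W\ne\emptyset}\ip{n_\tau}{\cdot}_+,\qquad L_W=k_r+J_W .
\]
Then $L_W$ is admissible on $W$, the function $\phi-J_W$ is convex on $\overline W$, and $J_W=0$ near $r$.

For $u\in\overline W$, the function $s\mapsto(\phi-L_W)(u+sr)$ is convex on $\R$. It tends to $\phi_r(u)-k_r(u)\ge0$ as $s\to\infty$. Therefore
\begin{equation}\label{eq:mono}
s\mapsto(\phi-L_W)(u+sr)\quad\text{is nonnegative and nonincreasing.}
\end{equation}
Define $g(u)$ as the maximum of $L_W(u)$ over all $r\in R$ and all wedges $W$ of $r$ with $u\in\overline W$. This function is homogeneous and upper semicontinuous, and $g\le\phi$.

\smallskip\noindent\textbf{Step 3. Local support.}
We claim that near every $u\ne0$ there is an admissible $g_0\le g$ with $g_0(u)=g(u)$. If $u$ is a positive multiple of $r\in R$, take $g_0=k_r$. This works because $J_W=0$ and $f=f_r$ near $r$, and $k_r(r)=\phi(r)$.

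Now let $u$ lie on no ray of $\Sigma$. Among the pairs $(r,W)$ that attain $g(u)$, choose one for which the angle between $r$ and $u$ is smallest. If $u\in W$, take $g_0=L_W$. So assume that $u$ lies in a half-plane bounding $W$.

We first show that $u+\R_+r$ meets no ray of $\Sigma$. Otherwise, after scaling $u$, the first such point is $r'=u+s_0r\in R$ with $s_0>0$. Let $W'$ be a wedge of $r'$ bounded by the half-plane $\R r'-\R_+r$, which contains the segment $[r',u]$. Both $k_r$ and $k_{r'}$ are affine on this segment. Its interior meets no ray of $\Sigma$, so the kinks of both $J_W$ and $J_{W'}$ there come exactly from the walls that cross it transversally. These kinks have the same sizes. Hence
\[
D(s)=(L_{W'}-L_W)(r'-sr)
\]
is affine on $[0,s_0]$. For small $s\ge0$, Step 1 gives
\[
L_{W'}(r'-sr)=\phi(r')+s\phi_{r'}(-r)=\phi(r'-sr)+o(s).
\]
By \eqref{eq:mono}, $D(0)\ge0$ and $D'(0)\ge0$. Thus $L_{W'}(u)\ge L_W(u)$, which contradicts the choice of $r$.

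Let $W^*$ be the other wedge of $r$ adjacent to $u$. The terms of $J_W$ or $J_{W^*}$ that do not vanish identically near $u$ come from the walls that cross $u+\R_+r$ transversally. They cross it at relative interior points, so they meet both wedges. Hence $L_W=L_{W^*}$ near $u$, and $g_0=L_W$ satisfies $g_0\le g$ there.

It remains to check that this convex function is admissible near $u$. If $u$ lies in a wall whose plane does not contain $r$, the required term is present in $J_W$. If $u$ lies in a wall whose plane contains $r$, that wall contains $u+\R_+r$ and hence $r$. Then $f=f_r$ near $u$, and $k_r+f_r$ is convex. This proves the claim.

\smallskip\noindent\textbf{Step 4. Conclusion.}
The claim shows that $g$ is also lower semicontinuous. Thus $g$ and $g+f$ are continuous and have a local convex support at every nonzero point, so they are convex. Let $c$ be the number of three-dimensional cones of $\Sigma$. On each of them $f$ and all the $J_W$ are linear, and there are at most $|R|^2$ wedges in total. So each of $g$ and $g+f$ has at most $N=2c|R|^2$ linear pieces.
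\end{proof}

\subsection{Dimension Four}

\begin{theorem}[Curved Minimal Pairs]\label{thm:four}
For every $d\ge4$ there is a pair of lattice polytopes in $\R^d$ with a minimal reduction $(X,Y)$ in which neither $X$ nor $Y$ is a polytope.
\end{theorem}
\begin{proof}
By Remark \ref{rem:embed}, we may take $d=4$. Write points as $(u,v)\in\R^2\times\R^2$. If both components are nonzero, the \emph{position} of the point is $(\arg u,\arg v)$, an element of the torus. Put $x_i=(1,i)$ for $i=0,1,2$, and abbreviate $[s,t]_{ij}=(sx_i,tx_j)$ for $s,t>0$.

\smallskip\noindent\textbf{Step 1. Six cones.}
Each row $e$ of the table specifies a start $ij$, a vector $y_e$, and two linear functions $\ell_e,\ell_e'$ that vanish at $y_e$. Let $C_e$ be the three-dimensional cone generated by $y_e$ and the points $[s,t]_{ij}$ with $1/100\le s/t\le100$. Off the ray of $y_e$, its points have positions in the listed arc. Angles are rounded to whole degrees.
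\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccccccc}
$e$&start&$y_e$&$\ell_e$&$\ell'_e$&arc&side\\\hline
$H_0$&00&$(0,1,0,0)$&$u_1$&$v_1$&$[0,90]\times\{0\}$&below\\
$V_1$&10&$(0,0,2,3)$&$u_1$&$v_1-\frac23v_2$&$\{45\}\times[0,56]$&right\\
$H_1$&11&$(-2,-3,0,0)$&$u_1-\frac23u_2$&$v_1$&$[-124,45]\times\{45\}$&above\\
$V_2$&20&$(0,0,-1,2)$&$u_1$&$v_1+\frac12v_2$&$\{63\}\times[0,117]$&right\\
$H_2$&22&$(1,-2,0,0)$&$u_1+\frac12u_2$&$v_1$&$[-63,63]\times\{63\}$&above\\
$V_0$&02&$(0,0,0,-1)$&$u_1-\frac23u_2$&$v_1$&$\{0\}\times[-90,63]$&left
\end{tabular}
\end{center}
The arcs meet only at the positions $00$, $10$, $20$, $01$, $02$, $11$ and $22$. At $[s,t]_{ij}$ both products $\ell_e\ell'_e$ involved equal $st$ in the first five cases, $st/3$ in the sixth and $2st$ in the seventh.

Attach a thin open rectangle along each arc, on the listed side. Apart from the pair $H_1,V_0$, each rectangle is disjoint from the other rectangles and arcs. Choose a rational point $z_e$ with position in the rectangle of $e$, and put $Q_e=C_e+\R_+z_e$. This cone has interior points, and the points of $Q_e\setminus C_e$ have positions in the rectangle.

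The functions $\ell_e,\ell'_e$ are both positive at every generator of $Q_e$ other than $y_e$. So, for large $\Lambda$, the concave function
\[
\psi_e=\min_{1/\Lambda\le\theta\le\Lambda}\tfrac12\big(\theta\ell_e+\theta^{-1}\ell'_e\big)
\]
equals $\sqrt{\ell_e\ell'_e}$ on $Q_e$. These functions agree on the intersections $Q_e\cap Q_{e'}$. For $H_1$ and $V_0$ the two formulas are identical. For any other pair, a common point either has one of the seven positions above, or has a zero component. In the latter case it lies on the rays of $y_e$ and $y_{e'}$, where both functions vanish.

Take finitely many rational hyperplanes through the origin such that all $\rho_e=\dist_1(\cdot,Q_e)$ are linear on the cells. Let $F$ be their union minus $\bigcup_e\inte Q_e$. Lemma \ref{lem:ext} gives $\psi^K\in\Psi(F)$ with $\psi^K([s,t]_{00})=\sqrt{st}$ for $1/9\le s/t\le4$.

\smallskip\noindent\textbf{Step 2. Rigidity.}
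Let $\psi\in\Psi(F)$. It is concave on each $Q_e$. By (F3), adding a positive multiple of $y_e$ to a point of $C_e$ does not decrease $\psi$. For $1/9\le s/t\le4$, such moves give the two paths
\begin{gather*}
[s,t]_{00}\xrightarrow{H_0}[s,t]_{10}\xrightarrow{V_1}[s,3t]_{11}\xrightarrow{H_1}[s/3,3t]_{01}\xrightarrow{V_0}[s/3,3t]_{00},\\
[s,t]_{00}\xrightarrow{H_0}[s,t]_{20}\xrightarrow{V_2}[s,t/2]_{22}\xrightarrow{H_2}[2s,t/2]_{02}\xrightarrow{V_0}[2s,t/2]_{00}.
\end{gather*}
Write $\psi([s,t]_{00})=\sqrt{st}\,b(s/t)$. Then $b$ is continuous, and
\[
b(\xi/9)\ge b(\xi),\qquad b(4\xi)\ge b(\xi)\qquad(1/9\le\xi\le4).
\]
Consider the map of $[1/9,4)$ that sends $\xi$ to $4\xi$ if $\xi<1$, and to $\xi/9$ otherwise. In logarithmic coordinates it is the rotation by $\log4$ of a circle of length $\log36$. The ratio of these numbers is irrational, so every forward orbit is dense. Since $b$ is nondecreasing along orbits, it is constant on $[1/9,4]$.

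\smallskip\noindent\textbf{Step 3. The pair.}
Let $(A,B)$ be given by Proposition \ref{prop:real}. By Proposition \ref{prop:crit}, $\varepsilon\psi^K$ defines a reduction for some $\varepsilon>0$. Let $(X,Y)$ be a minimal reduction of that reduction. Then $\psi=h_A-h_X=h_B-h_Y$ belongs to $\Psi(F)$ and $\psi\ge\varepsilon\psi^K$. By Step 2, $\psi([s,t]_{00})=c\sqrt{st}$ on a planar sector, with $c\ge\varepsilon$. Hence neither $h_X$ nor $h_Y$ is piecewise linear.
\end{proof}

\section{Computation}\label{sec:comp}

\subsection{Two Computable Cases}
We begin with the approximate inverse. The formula below is elementary. Similar convex programs for Hausdorff matching appear in \citet{Kon}.

\begin{proposition}[Extended Difference of Polytopes]\label{prop:ext}
Let $A=\conv\{a_1,\dots,a_k\}$ and $B=\conv\{b_1,\dots,b_l\}$ in $\R^d$. Let $x_i$ minimize
\[
\max\Big\{\dist(a_i,B+x),\ \max_{j}\dist(b_j+x,A)\Big\}
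\]
over $x\in\R^d$, and let $\delta_i$ be the minimum. Then $\conv\{x_1,\dots,x_k\}\in A\ominus_eB$, and the least value of $d_H(A,B\oplus X)$ is $\max_i\delta_i$.
\end{proposition}
\begin{proof}
Suppose that $d_H(A,B\oplus X)=t$. For each $i$ there is $x\in X$ with $\dist(a_i,B+x)\le t$, and $B+x\subset A\oplus t\mathbb B$. Hence $\delta_i\le t$. Conversely, let $t=\max_i\delta_i$ and $X=\conv\{x_1,\dots,x_k\}$. Convexity gives $B\oplus X\subset A\oplus t\mathbb B$ and $A\subset B\oplus X\oplus t\mathbb B$.
\end{proof}

Each of these $k$ problems is a second-order cone program of size polynomial in $k$, $l$ and $d$. For the exact inverse, Theorem \ref{thm:three} gives an algorithm in low dimensions.

\begin{corollary}[Decidability]\label{cor:decide}
For $d\le3$ there is an algorithm that decides whether a pair of rational polytopes in $\R^d$ is minimal.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:three}, the pair has a proper reduction if and only if it has one by polytopes with at most $N$ vertices. In terms of support functions, this is a first-order sentence over the ordered field of real numbers. Such sentences are decidable \citep{Tar}.
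\end{proof}

\subsection{Undecidability}
A \emph{probabilistic automaton} with $m$ states consists of rational column-stochastic $m\times m$ matrices $M_1,M_2$, a rational probability vector $p$, a vector $\eta\in\{0,1\}^m$ and a rational threshold $\lambda\in[0,1]$. For a finite word $\omega$ in the letters $1,2$, let $M_\omega$ be the corresponding product, which is the identity for the empty word. The word is \emph{accepted} if $\eta^\top M_\omega p>\lambda$. We use the following theorem of \citet{BC}: \emph{for $m=46$, no algorithm decides whether a given probabilistic automaton accepts some word.}

\begin{theorem}[Undecidability]\label{thm:undec}
From a probabilistic automaton with $m$ states one can compute lattice polytopes $A,B\subset\R^{5m+13}$ such that $(A,B)$ is minimal if and only if the automaton accepts some word. Consequently, for every fixed $d\ge243$, no algorithm decides whether a pair of lattice polytopes in $\R^d$ is minimal.
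\end{theorem}
\begin{proof}
By Propositions \ref{prop:crit} and \ref{prop:real} and Remark \ref{rem:embed}, it suffices to compute a rational wall set $F\subset\R^{5m+13}$ such that $\Psi(F)=\{0\}$ exactly when some word is accepted. Put
\[
q=\one-\tfrac12(\eta-\lambda\one),\qquad M_3=pq^\top .
\]
The entries of $q$ lie in $[\frac12,\frac32]$, and $\omega$ is accepted if and only if $q^\top M_\omega p<1$.

\smallskip\noindent\textbf{Step 1. Channels.}
Write $u\in\R^{5m+3}$ as $(u_1,\dots,u_8)$, with $u_1,\dots,u_5\in\R^m$ and $u_6,u_7,u_8\in\R$. Let $E_i$ be the inclusion of the $i$th block. We form a directed graph on the blocks, with a matrix on each edge:
\[
5\xrightarrow{M_l}l\xrightarrow{I}4\quad(l=1,2,3),\qquad 4\xrightarrow{I}5,\qquad
6\xrightarrow{p}3,\qquad7\xrightarrow{p}4,\qquad8\xrightarrow{p}5 .
\]
There are ten edges. We call the last three the \emph{probes}, and the other seven the \emph{main edges}. Every matrix is nonnegative, with column sums in $[\frac12,\frac32]$. To the edge $e$ from $i$ to $j$ with matrix $M$, assign the pointed cone
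\[
C_e=\{E_i(x-y)+E_jMy:\ x\ge0,\ y\ge0\}.
\]
It meets block $i$ and block $j$ only in their nonnegative orthants. Two distinct edges have at most one block in common. Hence $C_e\cap C_{e'}$ is either $\{0\}$ or a subset of the nonnegative orthant of the common block.

\smallskip\noindent\textbf{Step 2. A ceiling.}
The function $G$ defined now will connect the rest of space to the channels. Put
\begin{gather*}
g_1=24\,\one^\top(u_1+u_2+u_3)+\tfrac14u_6,\qquad
g_2=24\,\one^\top u_4+\tfrac14u_7,\qquad
g_3=24\,\one^\top u_5+\tfrac14u_8,\\
G=3\max\{g_1,g_2,g_3\}-g_1-g_2-g_3 .
\end{gather*}
Then $G\ge\max_kg_k-\min_kg_k\ge0$, and $G$ is $48$-Lipschitz for $\|\cdot\|_1$. It is linear on each of the three open convex cones $\Gamma_k=\{g_k>g_{k'}\text{ for }k'\ne k\}$. Let $z_k=E_{5+k}1$, so that $G(z_k)=\frac12$. We need two properties.
\begin{itemize}
\item[(a)] If $e$ is the probe starting at block $5+k$, then $C_e\setminus\{0\}\subset\Gamma_k$.
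\item[(b)] If $e$ is a main edge, then $G\ge4\|u\|_1$ on $C_e$.
\end{itemize}
For (a), note that on this cone $g_k=24y+\frac14(x-y)>0$, while the other two functions vanish. For (b), put $\sigma=\one^\top(x-y)$ and $\sigma'=\one^\top My$. The three functions $g_k$ equal $24\sigma$, $24\sigma'$ and $0$ in some order. So $G\ge24\max\{|\sigma|,\sigma'\}$, whereas $\|u\|_1\le\sigma+2\,\one^\top y+\sigma'\le|\sigma|+5\sigma'$.

\smallskip\noindent\textbf{Step 3. The wall set.}
Add one coordinate $w_e$ for each edge, so that points of $\R^{5m+13}$ are $(u,w)$. We identify $u$ with $(u,0)$, and regard $G$ and the $\Gamma_k$ as independent of $w$. Define the polyhedral cones
\[
Q_e=\{(u,w):\ \dist_1(u,C_e)\le w_e,\ \ 2|w_{e'}|\le w_e\text{ for all }e'\ne e\},
\]
and put $\rho_e=\dist_1(\cdot,Q_e)$. For $e\ne e'$ we have $Q_e\cap Q_{e'}=C_e\cap C_{e'}$, since $w=0$ on this intersection.

Compute a rational arrangement of hyperplanes through the origin that includes the hyperplanes $g_k=g_{k'}$, and on whose cells every $\rho_e$ is linear. Choose a rational point with $w\ne0$ in each open cell. Then choose a rational $\varepsilon\in(0,1]$ such that $\|w\|_1>\varepsilon\|u\|_1$ at all these points, and put $\kappa=306/\varepsilon$. Let $U$ be the union of the following open cones, for all $e$ and $k$:
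\begin{itemize}
\item[(U1)] the open cells of the arrangement;
\item[(U2)] the sets $\inte Q_e\cap\Gamma_k$;
\item[(U3)] the sets $\inte Q_e\cap\{3\|u\|_1+\kappa w_e<G\}$;
\item[(U4)] the sets $P_k=\Gamma_k\cap\{\|w\|_1>\varepsilon\|u\|_1\}$;
\item[(U5)] the sets $Z_k$ of positive multiples of points at $\ell_1$ distance less than $1/200$ from $z_k$.
\end{itemize}
Note that $Z_k\subset\Gamma_k$, because $g_k-g_{k'}$ is $24$-Lipschitz and equals $\frac14$ at $z_k$. The complement $F$ of $U$ is a rational wall set, and it is computable from the automaton.

\smallskip\noindent\textbf{Step 4. If a word is accepted, then $\Psi(F)=\{0\}$.}
Let $\psi\in\Psi(F)$. Take a segment in $C_e\setminus\{0\}$ and shift it by a small positive amount in the coordinate $w_e$. The shifted segment lies in $\inte Q_e$. By (a) or (b), it lies in a set (U2) or (U3). By continuity, $\psi$ is concave on $C_e$.

Put $a_i(x)=\psi(E_ix)$. If $e$ goes from $i$ to $j$ with matrix $M$, then $C_e$ contains $E_ix$ and $E_jMx-E_ix$ for $x\ge0$. So (F3) gives
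\begin{equation}\label{eq:edge}
a_j(Mx)\ge a_i(x)\qquad(x\ge0).
\end{equation}
Following the cycle $5\to l\to4\to5$, we obtain $a_5(M_lx)\ge a_5(x)$ for $l=1,2,3$. For an accepted word $\omega$,
\[
a_5(p)\le a_5(M_3M_\omega p)=(q^\top M_\omega p)\,a_5(p),
\]
and therefore $a_5(p)=0$. Now \eqref{eq:edge} gives $a_4(p)=a_3(p)=0$. Applied to the probes, it gives $\psi(z_k)=0$ for $k=1,2,3$.

By (F2), $\psi$ vanishes on $Z_k$, and hence on some open cell contained in $\Gamma_k$. The set $P_k$ is connected, since it is homeomorphic to the product of a convex set with the exterior of a ball in $\R^{10}$. It meets every open cell in $\Gamma_k$, by the choice of $\varepsilon$. So $\psi$ vanishes on $P_k$, and then on all these cells. The cells are dense, and therefore $\psi=0$.

\smallskip\noindent\textbf{Step 5. If no word is accepted, then $\Psi(F)\ne\{0\}$.}
Define
\[
a(x)=\inf_\omega q^\top M_\omega x\qquad(x\in\R^m).
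\]
The row vectors $q^\top M_\omega$ have entries in $[\frac12,\frac32]$. So $a$ is concave, homogeneous, $\frac32$-Lipschitz for $\|\cdot\|_1$, and nonnegative for $x\ge0$. By definition, $a(M_lx)\ge a(x)$ for $l=1,2$. Since no word is accepted, $a(p)\ge1$. Hence, for $x\ge0$,
\[
a(M_3x)=(q^\top x)\,a(p)\ge q^\top x\ge a(x).
\]
Thus \eqref{eq:edge} holds on every edge if we now set $a_i=a$ for $i\le5$ and $a_i(t)=t$ for $i\ge6$.

For the edge $e$ from $i$ to $j$ with matrix $M$, put
\[
\chi_e(u)=\min\big\{a_j(Mu_i+u_j),\ a_i(u_i)+3\,\one^\top u_j\big\}.
\]
This function is concave, homogeneous and $3$-Lipschitz for $\|\cdot\|_1$. It is nonnegative on $C_e$. Indeed, there the first term is $a_j(Mx)$, and the second is at least $a_i(x)-\frac32\one^\top y+3\,\one^\top My\ge0$. It equals $a_i$ on the nonnegative orthant of block $i$, by \eqref{eq:edge}. It equals $a_j$ on the nonnegative orthant of block $j$.

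Consequently the functions $\psi_e=\chi_e(u)+\kappa w_e$ agree on the sets $Q_e\cap Q_{e'}$. They are nonnegative on $Q_e$ because $\kappa\ge3$. Let $\psi^K$ be given by Lemma \ref{lem:ext}, and put
\[
\psi=\min\{\psi^K,G\}.
\]
This function is nonnegative, homogeneous and Lipschitz. We check that it is locally concave on $U$ when $K$ is large.

On (U1) it is a minimum of concave functions. On (U2) it equals $\min\{\psi_e,G\}$, with $G$ linear. On (U3) it equals $\psi_e$.

For (U4), note that $\|w\|_1\le6w_e$ on $Q_e$. Hence $\|w\|_1\le6w_e+7\rho_e$ everywhere. For $K\ge2\kappa$ this gives
\begin{equation}\label{eq:lower}
\psi_e+K\rho_e\ge\chi_e(u)+\tfrac\kappa6\|w\|_1 .
\end{equation}
On $P_k$ the right side is at least $(-3+51)\|u\|_1\ge G$. So $\psi=G$ there, and $G$ is linear on $P_k$.

For (U5), consider the closed $\ell_1$ ball of radius $1/200$ about $z_k$. On it $G\le\frac12+\frac{48}{200}$. For the probe $e$ starting at block $5+k$ we have $\chi_e(z_k)=1$, so \eqref{eq:lower} gives $\psi_e+K\rho_e\ge1-\frac3{200}>G$. For every other edge $e'$, the cone $Q_{e'}$ misses the ball, because on the ball $\dist_1(u,C_{e'})\ge|u_{5+k}|>w_{e'}$. Thus $\psi_{e'}+K\rho_{e'}>G$ on the ball for large $K$. So $\psi=G$ on $Z_k$, where $G$ is linear.

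Therefore $\psi\in\Psi(F)$, and $\psi(z_k)=\frac12$.
\end{proof}

\begin{corollary}[No Polytopal Reduction]\label{cor:nopoly}
For every $d\ge243$ there is a pair of lattice polytopes in $\R^d$ that is not minimal, and in none of whose proper reductions either set is a polytope. In particular, it contains no equivalent minimal pair of polytopes.
\end{corollary}
\begin{proof}
Suppose not. By Remark \ref{rem:embed}, every non-minimal pair of lattice polytopes in $\R^d$ would then have a proper reduction by polytopes. Given an automaton with $46$ states, construct the pair of Theorem \ref{thm:undec} and run two searches in parallel. The first looks for an accepted word. The second tests, for $N=1,2,\dots$, whether the pair has a proper reduction by polytopes with at most $N$ vertices, as in the proof of Corollary \ref{cor:decide}. Exactly one search stops. This would decide whether some word is accepted, which is impossible.
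\end{proof}

\section{Conclusions and Limitations}\label{sec:concl}
Minkowski summation can be inverted approximately, by the extended set difference, or exactly, by a pair of sets. For polytopes the first approach is a finite convex problem in every dimension. The second, taken in lowest terms, is a finite problem up to dimension three. From dimension four on it can produce curved sets, and from dimension $243$ on even recognizing a solution is undecidable.

Several limitations should be stated. We have not tried to optimize the number $243$, and we do not know whether minimality is decidable in dimensions $4$ to $242$. The proof of Corollary \ref{cor:nopoly} does not exhibit the pair. Finally, that corollary concerns the reductions of a given pair. For $d\ge4$, we have not determined whether every pair of polytopes is equivalent to at least one minimal pair of polytopes, when the new pair is not required to lie inside the given one.

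\begin{thebibliography}{99}\small
\bibitem[Bauer(1996)]{Bau} Bauer, C. (1996): ``Minimal and reduced pairs of convex bodies,'' \emph{Geometriae Dedicata}, 62, 179--192.
\bibitem[Beresteanu and Moosavi Ramezanzadeh(2024)]{BM} Beresteanu, A. and B. Moosavi Ramezanzadeh (2024): ``Extended set difference: Inverse operation of Minkowski summation,'' arXiv preprint.
\bibitem[Blondel and Canterini(2003)]{BC} Blondel, V. D. and V. Canterini (2003): ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory of Computing Systems}, 36, 231--245.
\bibitem[Blondel and Tsitsiklis(2000)]{BT} Blondel, V. D. and J. N. Tsitsiklis (2000): ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems \& Control Letters}, 41, 135--140.
\bibitem[Bouchitt\'e et al.(2019)]{BMMS} Bouchitt\'e, G., O. Mattei, G. W. Milton and P. Seppecher (2019): ``On the forces that cable webs under tension can support and how to design cable webs to channel stresses,'' \emph{Proceedings of the Royal Society A}, 475.
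\bibitem[Brandenburg et al.(2025)]{BGH} Brandenburg, M.-C., M. Grillo and C. Hertrich (2025): ``Decomposition polyhedra of piecewise linear functions,'' \emph{International Conference on Learning Representations}.
\bibitem[Grzybowski(1994)]{Grz} Grzybowski, J. (1994): ``Minimal pairs of convex compact sets,'' \emph{Archiv der Mathematik}, 63, 173--181.
\bibitem[Guglielmi and Protasov(2013)]{GP} Guglielmi, N. and V. Protasov (2013): ``Exact computation of joint spectral characteristics of linear operators,'' \emph{Foundations of Computational Mathematics}, 13, 37--97.
\bibitem[Handschug(1989)]{Han} Handschug, M. (1989): ``On equivalent quasidifferentials in the two-dimensional case,'' \emph{Optimization}, 20, 37--43.
\bibitem[Hoffman(1952)]{Hof} Hoffman, A. J. (1952): ``On approximate solutions of systems of linear inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, 49, 263--265.
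\bibitem[Hukuhara(1967)]{Huk} Hukuhara, M. (1967): ``Int\'egration des applications mesurables dont la valeur est un compact convexe,'' \emph{Funkcialaj Ekvacioj}, 10, 205--223.
\bibitem[K\"onig(2014)]{Kon} K\"onig, S. (2014): ``Computational aspects of the Hausdorff distance in unbounded dimension,'' arXiv:1401.1434.
\bibitem[McShane(1934)]{McS} McShane, E. J. (1934): ``Extension of range of functions,'' \emph{Bulletin of the American Mathematical Society}, 40, 837--842.
\bibitem[Pallaschke et al.(1991)]{PSU} Pallaschke, D., S. Scholtes and R. Urba\'nski (1991): ``On minimal pairs of convex compact sets,'' \emph{Bulletin of the Polish Academy of Sciences, Mathematics}, 39.
\bibitem[Pallaschke and Urba\'nski(1993)]{PU93} Pallaschke, D. and R. Urba\'nski (1993): ``Some criteria for the minimality of pairs of compact convex sets,'' \emph{Zeitschrift f\"ur Operations Research}, 37, 129--150.
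\bibitem[Pallaschke and Urba\'nski(2002)]{PU02} Pallaschke, D. and R. Urba\'nski (2002): \emph{Pairs of Compact Convex Sets: Fractional Arithmetic with Convex Sets}, Kluwer.
\bibitem[Pallaschke and Urba\'nski(2012)]{PU12} Pallaschke, D. and R. Urba\'nski (2012): ``Quasidifferentiable calculus and minimal pairs of compact convex sets,'' \emph{Schedae Informaticae}, 21, 107--125.
\bibitem[R{\aa}dstr\"om(1952)]{Rad} R{\aa}dstr\"om, H. (1952): ``An embedding theorem for spaces of convex sets,'' \emph{Proceedings of the American Mathematical Society}, 3, 165--169.
\bibitem[Schneider(2014)]{Schn} Schneider, R. (2014): \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press.
\bibitem[Scholtes(1992)]{Sch92} Scholtes, S. (1992): ``Minimal pairs of convex bodies in two dimensions,'' \emph{Mathematika}, 39, 267--273.
\bibitem[Stefanini(2010)]{Ste} Stefanini, L. (2010): ``A generalization of Hukuhara difference and division for interval and fuzzy arithmetic,'' \emph{Fuzzy Sets and Systems}, 161, 1564--1584.
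\bibitem[Tarski(1951)]{Tar} Tarski, A. (1951): \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed., University of California Press.
\bibitem[Tran and Wang(2024)]{TW} Tran, N. M. and J. Wang (2024): ``Minimal representations of tropical rational functions,'' \emph{Algebraic Statistics}, 15.
\end{thebibliography}

\end{document}
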